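# Loss-Efficient Regularization Parameter Selection via Residual Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** AIC-type selectors of a regularization parameter are known to be asymptotically loss efficient when the penalized estimator behaves like a least squares fit over a limited family of models. We construct a selector that requires no such behavior. It treats $K$ candidate estimators as black boxes, obtains their degrees of freedom by exchanging a few residuals and refitting, and returns one of the fits made on the full, original data.

We treat three settings:

- linear regression with iid errors that have an unknown smooth density and a finite fourth moment;
- generalized linear models with bounded linear predictors, under Kullback–Leibler loss;
- quasi-likelihood models with bounded linear predictors, whose responses follow an unknown smooth, light-tailed family indexed by the mean.

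The selector uses a cross-fitted pilot estimate whose errors $u_i$ are uniformly $o_P(1/\log n)$. It is loss efficient once $n$ times the oracle loss dominates $(1+\|u\|_2)\log K+\|u\|_4^4$, up to powers of $\log n$. The third setting adds a term $n^{1/4}\log K$. Lower bounds show that, for arbitrary candidates, neither of the first two terms nor the smoothness condition can be removed.

KEY WORDS: Degrees of freedom; Generalized information criterion; Kullback–Leibler loss; Nonconcave penalized likelihood; Oracle inequality; Quasi-likelihood.

## 1. INTRODUCTION

Penalized likelihood methods such as the LASSO (Tibshirani 1996), SCAD (Fan and Li 2001) and MCP (Zhang 2010) produce a path of fits indexed by a regularization parameter $\lambda$. If prediction is the goal, we want a selector whose loss is asymptotically equal to the smallest loss on the path. This is loss efficiency in the sense of Shibata (1981) and Li (1987).

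Zhang, Li, and Tsai (2010) proved that the AIC-type member of their generalized information criterion (GIC) is loss efficient in linear regression with iid errors of unknown distribution. Two of their conditions do most of the work. One makes the penalized fit asymptotically equivalent to least squares on its support. The other is a summability condition over all subsets, which makes the cost of searching for that support negligible. Their Remark 5 notes that generalized linear models require further strong assumptions, and their discussion proposes quasi-likelihood as a next step. Flynn, Hurvich, and Simonoff (2013) extended this approach. When shrinkage or search matters, the question of efficient tuning remains. Example 1 below shows that adjusting the GIC penalty constant does not settle it.

Other approaches answer parts of this question. For Gaussian errors, Baraud, Giraud, and Huet (2014) select among arbitrary estimators. Their bound has a multiplicative constant and a remainder proportional to model complexity. Bellec and Zhang (2021) obtain oracle inequalities for Lipschitz estimators from Stein's formula. Data perturbation (Breiman 1992; Ye 1998) accommodates discontinuous fits, and Oliveira, Lei, and Tibshirani (2021, 2022) use it to estimate without bias the risk in a noisier Gaussian or Poisson problem. These methods rely on the specific response distribution. Cross-validation does not, but it assesses fits made on smaller samples (see Arlot and Celisse 2010). For an unstable estimator, such fits need not resemble the one that is reported.

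In this paper we give a selector that is efficient for the realized loss of the full-data fits. It needs no continuity, convexity, sparsity or stability of the candidates, so it applies to whichever local solution an algorithm returns. It covers binary responses, and in linear regression it needs neither the error variance nor an estimate of the error density. In exchange, the response distribution must vary smoothly with its mean, and we need a pilot estimate with uniformly small errors. The pilot can be far worse than the oracle, because its total squared error enters our bound through a square root.

Several ingredients come from elsewhere:

- Sample amplification (Axelrod et al. 2020, 2022) shows that a rough estimate suffices to generate data whose law is nearly that of a larger real sample. Feldman et al. (2026) apply it to the estimation of data-dependent probabilities, which is the work closest in spirit to ours.
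- Our random horizon is an online-to-batch conversion (see Cesa-Bianchi, Conconi, and Gentile 2004).
- Our truncated averages follow Catoni (2012), and our final tournament follows Birgé (2006).

Our contribution is to show that residual swaps supply validation data without knowledge of the residual distribution, and to turn this into an oracle inequality for the original fits.

Section 2 defines the selector, and Section 3 gives its oracle inequality. Section 4 derives loss efficiency, Section 5 gives lower bounds, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. PENALIZED LIKELIHOOD AND THE SWAP SELECTOR

### 2.1 Candidate Estimators and Loss

We condition on the $n\times d$ design matrix $\mathbf X$, with rows $\mathbf x_i^T$ and arbitrary $d$. The responses $y_1,\dots,y_n$ are independent with means $\mu_i$. A penalized estimator $\hat\beta_\lambda$ maximizes, locally or globally,

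$$\sum_{i=1}^n\{y_i\mathbf x_i^T\beta-b(\mathbf x_i^T\beta)\}-n\sum_{j=1}^d p_\lambda(|\beta_j|).\tag{1}$$

Write $\hat\theta_\lambda=\mathbf X\hat\beta_\lambda$, where $\lambda$ ranges over a set $\Lambda$ of $K$ labels. We use only that each $y\mapsto\hat\theta_\lambda(y)$ is a measurable map that we can evaluate. A label may therefore be a position in a data-dependent grid. Throughout, $\|\cdot\|$ is the Euclidean norm and $M\ge1$ is a constant.

**(C1)** There is an interval $\Theta$ on which $1/M\le b''\le M$. Each $\mu_i$ equals $b'(\theta_{0i})$ for some $\theta_{0i}\in\Theta$, and every $\hat\theta_\lambda(y)$ lies in $\Theta^n$.

The vector $\theta_0$ need not lie in the column space of $\mathbf X$. The loss is

$$L(\lambda)=\frac2n\sum_{i=1}^n\{b(\hat\theta_{\lambda i})-b(\theta_{0i})-\mu_i(\hat\theta_{\lambda i}-\theta_{0i})\}.$$

For $b(\theta)=\theta^2/2$ this is the average squared loss. For a generalized linear model it is proportional to the Kullback–Leibler loss. Condition (C1) gives

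$$M^{-1}\|\hat\theta_\lambda-\theta_0\|^2\le nL(\lambda)\le M\|\hat\theta_\lambda-\theta_0\|^2.\tag{2}$$

*Definition 1 (Loss efficiency).* Let $L^*=\inf_{\lambda\in\Lambda}L(\lambda)$. A selector $\hat\lambda$ is asymptotically loss efficient if $L(\hat\lambda)/L^*\to1$ in probability.

### 2.2 Pilot Estimates and Residuals

Split the indices into two fixed halves. For each half $H$, use the responses outside $H$ to choose:

- pilot means $c_i$, with errors $u_i=\mu_i-c_i$;
- maps $g_i$ that turn a residual into a response;
- a partition of $H$ into at most $G$ strata, each divided into two *sides* of equal size, with at most one index left over.

From $y_i$, and possibly an independent random number, compute a residual $R_i$ with $y_i=g_i(R_i)$. The basic example has one stratum, $R_i=y_i-c_i$ and $g_i(r)=c_i+r$.

Write $i\sim j$ if $i$ and $j$ lie on opposite sides of a stratum. The following conditions refer to the conditional distribution given the responses outside $H$. Under it, the $R_i$ are independent with laws $P_i$.

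**(C2)** There is a function $w$ such that $|g_i(r)-c_i|\le w(r)$ and $Ew(R_i)^4\le M$ for all $i\in H$. With probability at least $1-M/n$, the average of $w(R_j)^2$ over every side is at most $M\log^2n$.

**(C3)** For $i\sim j$, the density $\ell_{ij}=dP_i/dP_j$ exists, and

$$E\{\ell_{ij}(R_j)-1\}^2\le M(u_i^2+u_j^2),\qquad E\ell_{ij}(R_j)^4\le M,\qquad P\{\ell_{ij}(R_j)>M\}\le n^{-3}.$$

Condition (C3) says that the residuals in a stratum would be identically distributed if the pilot were exact, and that their laws depend smoothly on its errors. The selector does not use the $P_i$.

### 2.3 The Information Criterion

Fix $\delta\in(0,1)$, and set

$$\eta=\frac{\delta^2}{18},\qquad N=\Big\lceil\frac{\log^2n}{\delta\eta^2}\Big\rceil,\qquad z=2\log(nK),\qquad\tau_{\min}=(12z\log^3n)^{1/2}.$$

Let $\mathcal T=\{2^m\tau_{\min}:m=0,\dots,\lceil\log_2n\rceil\}$. For each half $H$ and each tolerance $\tau\in\mathcal T$, put $s=\tau_{\min}^2/(2\tau^2)$ and $\alpha=\tau/\log^3n$. Then perform three steps, in which all directions and inner products are restricted to $H$.

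*Step 1 (Swap).* Draw $J$ uniformly from $\{0,\dots,N-1\}$, and let $R^0=R$. For $t=1,\dots,J$, draw a uniform matching $\pi_t$ between the two sides of each stratum. Obtain $R^t$ from $R^{t-1}$ by exchanging the residuals of each matched pair with probability $s$. All these draws are independent. Let $y^t$ equal $g_i(R_i^t)$ on $H$ and equal $y$ elsewhere.

*Step 2 (Validate).* Let $\psi(x)=\max\{-1,\min(x,1)\}$. For a unit vector $v$, define

$$T_t(v)=\frac1{\alpha s}\sum_{\{i,j\}\text{ swapped at step }t}\psi\big[\alpha\{(y_i^{t-1}-c_i)v_i+(y_j^{t-1}-c_j)v_j\}\big].$$

*Step 3 (Update backward).* Let $\mathcal V(y,\nu)$ consist of the nonzero vectors among

$$\hat\theta_\lambda(y)-\hat\theta_{\lambda'}(y)\quad\text{and}\quad b'(\hat\theta_\lambda(y))-\nu,\qquad\lambda,\lambda'\in\Lambda,$$

scaled to unit length. Start from $\nu_J=c$. For $t=J,\dots,1$, let $\nu_{t-1}$ be the Euclidean projection of $\nu_t$ onto

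$$\mathcal C_t=\{\nu:|\langle\nu-c,v\rangle-T_t(v)|\le\tau\ \text{ for all }v\in\mathcal V(y^t,\nu_t)\}.$$

If $\mathcal C_t$ is empty, put $\nu_{t-1}=\nu_t$.

Join the outputs $\nu_0$ from the two halves into $\nu^\tau\in\mathbb R^n$. With $\hat\theta_\lambda$ computed on the original data, define

$$\mathrm{GIC}_\tau(\lambda)=\frac1n\Big[2\sum_{i=1}^n\{b(\hat\theta_{\lambda i})-y_i\hat\theta_{\lambda i}\}+2\,df_\tau(\lambda)\Big],\qquad df_\tau(\lambda)=\langle y-\nu^\tau,\hat\theta_\lambda\rangle.$$

This is an AIC-type criterion with $df_\tau$ in place of the model size.

*Definition 2 (Swap selector).* For a pair $\lambda,\lambda'$, let $\Delta=\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|$. Take the largest $\tau\in\mathcal T$ with $\tau\le\eta\Delta$, or $\tau_{\min}$ if there is none. Say that $\lambda'$ *beats* $\lambda$ if

$$n\{\mathrm{GIC}_\tau(\lambda)-\mathrm{GIC}_\tau(\lambda')\}>\delta\Delta^2.$$

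The score of $\lambda$ is the largest distance $\Delta$ to a candidate that beats it, or zero if none does. The swap selector $\hat\lambda$ minimizes the score.

*Remark 1.* The responses displaced at step $t$ serve as validation data for the fits on $y^t$. The original data have no such predecessor. However, the sequence $y^0,y^1,\dots$ is nearly stationary, and the backward updates can make only a few large corrections. A large correction is therefore unlikely to be needed exactly at time zero. The procedure recomputes the path $O(\delta^{-5}\log^3n)$ times.

## 3. ORACLE INEQUALITY

**Theorem 1.** *Assume (C1). For any numbers $\rho,\gamma\ge0$, let $\mathcal E$ be the event that (C2) and (C3) hold for both halves, $\|u\|\le\rho$ and $\|u\|_4^4\le\gamma$. There are positive constants $C,n_0,\delta_0$, depending only on $M$, with the following property. If $n\ge n_0$ and $1/\log n\le\delta\le\delta_0$, then with probability at least $P(\mathcal E)-C\delta$,*

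$$nL(\hat\lambda)\le(1+C\delta)\,nL^*+C\delta^{-16}(\log n)^8\{(1+\rho)\log(nK)+\gamma+G\}.\tag{3}$$

Appendix A contains the proof.

The selector does not know $\rho$, $\gamma$ or $M$. The bound involves no model size and no eigenvalue of the design. These quantities matter only through the accuracy of the pilot.

## 4. EFFICIENCY

We apply Theorem 1 to three models. In each, the distributional family and the constant $M_0$ are fixed as $n$ grows.

**(M1) Linear regression with unknown error law.** Here $b(\theta)=\theta^2/2$, $\Theta=\mathbb R$ and $y_i=\mu_i+\epsilon_i$. The errors are iid with mean zero, a finite fourth moment and an unknown positive density $f$. We assume that $\log f$ is locally Lipschitz and that, for some function $h$,

$$|\log f(e+t)-\log f(e)|\le|t|h(e)\quad\text{for }|t|\le1,\qquad Ee^{h(\epsilon_1)/M_0}\le M_0.$$

Examples are the normal, logistic and Laplace laws, and $t$ laws with more than four degrees of freedom. We use one stratum and $R_i=y_i-c_i$.

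**(M2) Generalized linear models.** The response has density $\exp[\{y\theta_{0i}-b(\theta_{0i})\}/\phi]$ with respect to a known measure, and $\phi$ is known. The set $\Theta$ is a compact interval in the interior of the natural parameter space, and $c_i\in b'(\Theta)$. Let $F_i$ be the distribution function in this family with mean $c_i$. We use one stratum, $g_i=F_i^{-1}$, and the randomized quantile residuals of Dunn and Smyth (1996). Thus $R_i$ is uniform on $[F_i(y_i-),F_i(y_i)]$ given $y_i$.

**(M3) Quasi-likelihood with an unknown family.** Here $\Theta$ is compact, $b$ is a working function, and $c_i\in b'(\Theta)$. The response has density $f(\cdot\,;\mu_i)$ with respect to a common measure. The family is unknown, but

$$|\log f(y;m)-\log f(y;m')|\le|m-m'|h(y),\qquad Ee^{\{h(y_i)+|y_i|\}/M_0}\le M_0.$$

Negative binomial responses with unknown dispersion are an example. We round each $c_i$ to the nearest multiple of $n^{-1/4}$, take the level sets as strata, and set $R_i=y_i$.

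**Theorem 2.** *Assume (C1) and one of (M1)–(M3). Suppose the pilot errors, before any rounding, satisfy*

$$\|u\|_\infty=o_P(1/\log n),\qquad\|u\|^2=O_P(D_n),\qquad\|u\|_4^4=O_P(\gamma_n),$$

*where $D_n\ge1$. Put*

$$r_n=(\log n)^9\{D_n^{1/2}\log(nK)+\gamma_n\},$$

*with $D_n+\sqrt n$ in place of $D_n$ under (M3). If $nL^*/r_n\to\infty$ in probability, then the swap selector with $\delta=1/\log\log n$ is asymptotically loss efficient.*

Appendix B contains the proof.

*Remark 2.* Standard estimators provide suitable pilots. Suppose that the $(\mathbf x_i,y_i)$ are iid, with $\mathbf x_i$ of bounded sub-Gaussian norm, and that $\max_i|\theta_{0i}-\mathbf x_i^T\beta_0|=O\{(D_n/n)^{1/2}\}$. Let a half-sample estimator satisfy $n\|\tilde\beta-\beta_0\|^2=O_P(D_n)$, where $D_n\log^3n=o(n)$. Obtain $c_i$ by clipping $\mathbf x_i^T\tilde\beta$ to $\Theta$ and applying $b'$.

Since $\mathbf x_i$ is independent of $\tilde\beta$, the pilot conditions hold with $\gamma_n=D_n^2/n$. Under their usual conditions, least squares has $D_n=d$, and the LASSO has $D_n=k_0\log d$ for a $k_0$-sparse vector (Bickel, Ritov, and Tsybakov 2009). For a grid of polynomial size under (M1) or (M2), the requirement on $nL^*$ is then $\sqrt{D_n}+D_n^2/n$, up to logarithms.

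For global solutions in the linear model, the finite grid can be removed.

**Corollary 1.** *Assume (M1), the pilot conditions of Theorem 2, and $\|\mu\|\le n^{C_0}$ for a constant $C_0$. Suppose that $p_\lambda(t)\ge p_\lambda(0)=0$, and that $\lambda\mapsto p_\lambda(t)-C_0\lambda^2$ is concave on $(0,\infty)$ for each $t$. Let $\hat\beta_\lambda$ be a measurable global maximizer of (1), and let $\Lambda$ be the set of all rationals in $[1/n,n]$. Define $r_n$ with $\log(nd)$ in place of $\log(nK)$. If $nL^*/r_n\to\infty$ in probability, then the swap selector applied to a net of the path is asymptotically loss efficient over $\Lambda$.*

The penalty condition holds for the LASSO, bridge, SCAD, MCP and $L_0$ penalties. Appendix B constructs the net and gives the proof.

*Example 1.* Take standard normal errors, $\mu=\mathbf X\beta$ and $d=\lfloor\sqrt n\rfloor$. Let $\mathbf X$ have bounded entries, with Gram matrix $(n/2)I$ on each half. The $L_0$ path consists of $d+1$ fits. The GIC of Zhang, Li, and Tsai (2010) with constant $\kappa_n$ keeps exactly the variables whose squared $z$-score exceeds $\kappa_n$. Consider two coefficient vectors.

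- Let $\sqrt n\beta_j=d$ for $j\le d^{3/4}$, and $\beta_j=0$ otherwise. Then $nL^*$ is of order $d^{3/4}$. Along any subsequence where $\kappa_n$ is bounded, the GIC has $nL$ of order $d$.
- Let $\sqrt n\beta_j=2$ for all $j$. Then $nL^*$ is of order $d$ and is at most $\{1+o_P(1)\}d$. If $\kappa_n\to\infty$, the GIC has $nL/d\to4$.

So no sequence $\kappa_n$ is efficient for both vectors. The least squares pilot has $D_n=d$ and $\gamma_n=1$, so the swap selector is efficient for both.

## 5. LOWER BOUNDS

In this section, a selector is any possibly randomized function of the data. It may use full knowledge of the candidate maps.

**Theorem 3.** *The following statements hold for all large $n$.*

*(A) Let $\rho\to\infty$ with $\rho\le n^{1/4}$. Consider (M1) with standard normal errors and pilot $c=0$. There are $K=\lceil e^{4\rho}\rceil$ candidates such that, for every selector, some $\mu\in\{\pm\rho/\sqrt n\}^n$ gives*

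$$P\{L^*=0,\ nL(\hat\lambda)\ge\rho^2\}\ge1/2.$$

*(B) Let $m\to\infty$ with $m\le n$. Consider binary responses with logistic $b$ and pilot $c_i=1/2$. There are two candidates and an absolute constant $c_0>0$ such that, for every selector, some $\mu\in\{1/4,1/2,3/4\}^m\times\{1/2\}^{n-m}$ gives*

$$P\{nL(\hat\lambda)\ge(1+c_0)nL^*+c_0m\}\ge1/3.$$

*(C) Consider squared loss and pilot $c=0$. There are two candidates and two bounded, discrete, mean-zero laws for iid errors with the following property. For every selector, one of these laws and some $\mu$ with $\|\mu\|_\infty\le n^{-1/4}$ give*

$$P\{L^*=0,\ nL(\hat\lambda)=\sqrt n\}\ge1/2.$$

Appendix C contains the proof.

In (A), $\gamma\le1$ and $\rho\log K$ is of order $\rho^2$. The first remainder term in (3) is thus attained up to logarithms. In (B), Conditions (C1)–(C3) hold because the quantile residuals have densities within $2|u_i|\le1/2$ of one. There $\rho$ is of order $\sqrt m$ and $\gamma$ is of order $m$, so $\gamma$ cannot be dropped. In (C), only (C3) fails, and the excess $\sqrt n$ is far larger than the $n^{1/4}$ that (3) would allow up to logarithms.

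## 6. DISCUSSION

Given a suitable pilot and a smooth response distribution, loss efficiency does not require the penalized estimator to resemble least squares. One construction handles unknown error laws, generalized linear models and quasi-likelihood.

Our results do not contain those of Zhang, Li, and Tsai (2010), who need neither a density nor a pilot. Theorem 3(B) and (C) show that assumptions of this kind are unavoidable for arbitrary candidates. The lower bounds match (3) only at particular values of $(\rho,\gamma,K)$, and we do not know whether the term $n^{1/4}$ under (M3) is necessary. The logarithmic factors are generous and we report no simulations, so the practical calibration of the selector remains to be studied.

## APPENDIX A: PROOF OF THEOREM 1

We first prove three lemmas. Fix a half $H$ and $\tau\in\mathcal T$, and condition on the responses outside $H$. Assume that (C2), (C3), $\|u\|\le\rho$ and $\|u\|_4^4\le\gamma$ hold on $H$. In the lemmas, vectors are restricted to $H$ unless stated otherwise. The constant $C$ depends only on $M$, and $n$ is large. Note that $s\le1/2$, and that $|u_i|\le M$ by (C2).

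Let $\mathbb P=\bigotimes_{i\in H}P_i$. For $i\sim j$, define

$$Z_{ij}(r)=\ell_{ji}(r_i)\ell_{ij}(r_j),\qquad q_{ij}=\frac{sZ_{ij}}{1-s+sZ_{ij}}.$$

Let $\xi_t$ be the swap indicators at step $t$. Define a reference law $\mathbb Q$ for a triple $(R,\pi,\xi)$ as follows. The residuals have law $\mathbb P$, and the matching is uniform and independent of them. Given both, the indicators of the matched pairs are independent Bernoulli variables with means $q_{ij}(R)$.

**Lemma 1.** *For $t\ge1$, the law of $R^t$ is within total variation distance $Cts\rho$ of $\mathbb P$. The law of $(R^t,\pi_t,\xi_t)$ is within $Cts\rho$ of $\mathbb Q$.*

*Proof.* Start from $R^0\sim\mathbb P$ and condition on $\pi_1$. The matched pairs of $R^1$ are independent, with densities $1-s+sZ_{ij}$ relative to $P_i\otimes P_j$. By Bayes' formula, the conditional law of $\xi_1$ given $(R^1,\pi_1)$ is the one used in $\mathbb Q$.

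The two factors of $Z_{ij}$ are independent with mean one under $\mathbb P$. Hence (C3) gives

$$E_{\mathbb P}(Z_{ij}-1)^2\le C(u_i^2+u_j^2).\tag{A.1}$$

Kullback–Leibler divergence is additive over pairs and is bounded by $\chi^2$ divergence. Given any matching, the divergence of the law of $R^1$ from $\mathbb P$ is therefore at most $Cs^2\rho^2$. Pinsker's inequality proves the case $t=1$. The general case follows by induction, because a Markov kernel cannot increase total variation distance. ∎

**Lemma 2.** *Suppose $s\rho\le1$. Let $\mathcal V$ be a set of at most $2K^2$ unit vectors, determined by $R^t$ and the random draws made after step $t$. Then*

$$P\Big\{\max_{v\in\mathcal V}|T_t(v)-\langle u,v\rangle|>\tau\Big\}\le C\Big(ts\rho+\frac{\gamma+G}{\tau^2}+\frac1n\Big).$$

*Proof.* On a swapped pair, $y_i^{t-1}=g_i(R_j^t)$. Thus $T_t(v)$ is a function of $v$ and $(R^t,\pi_t,\xi_t)$. The later draws are independent of this triple, so we may condition on them. By Lemma 1, we may then work under $\mathbb Q$ at a cost of $Cts\rho$.

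Let $\operatorname{ave}_j$ denote the average over $j\sim i$. Put

$$W_{ij}=g_i(R_j)-c_i,\qquad a_i=s^{-1}\operatorname{ave}_jq_{ij}W_{ij},\qquad V_i=s^{-1}\operatorname{ave}_jq_{ij}W_{ij}^2,$$

with $a_i=V_i=0$ for leftover indices. Let $\mathcal G$ be the event that $\ell_{ij}(R_j)\le M$ for all $i\sim j$ and that the bound on side averages in (C2) holds. It has probability at least $1-C/n$. On $\mathcal G$ we have $q_{ij}/s\le2M^2$, and so $\max_iV_i\le C\log^2n$.

*Concentration about $\langle a,v\rangle$.* We use the permanent inequality of Carlen, Lieb, and Loss (2006). For a uniform permutation $\pi$ of $\{1,\dots,m\}$ and nonnegative numbers $f_{ij}$, it states that

$$E\prod_{i=1}^mf_{i\pi(i)}\le\prod_{i=1}^m\Big(\frac1m\sum_{j=1}^mf_{ij}^2\Big)^{1/2}.$$

Condition on $R$, fix a unit vector $v$, and let $x_{ij}=\alpha(W_{ij}v_i+W_{ji}v_j)$. Take $f_{ij}=1-q_{ij}+q_{ij}e^{\psi(x_{ij})/2}$. Since $e^{\psi(x)}\le1+x+x^2$ for all real $x$, Jensen's inequality gives

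$$f_{ij}^2\le1+q_{ij}(x_{ij}+x_{ij}^2).$$

Apply the permanent inequality in each stratum and use $1+x\le e^x$. This yields

$$E\big[e^{\alpha sT_t(v)/2}\mid R\big]\le\exp\Big\{\frac{\alpha s}2\langle a,v\rangle+\alpha^2s\sum_iV_iv_i^2\Big\}.$$

The same bound holds for $-v$. On $\mathcal G$, Markov's inequality therefore shows that

$$|T_t(v)-\langle a,v\rangle|\le2\alpha\max_iV_i+\frac{2z}{\alpha s}\le\frac{2\tau}3,$$

except with conditional probability $2e^{-z}$. The union bound over $\mathcal V$ costs at most $4/n^2$.

*Comparison of $a$ with $u$.* Let $a_i^\circ=\operatorname{ave}_jZ_{ij}W_{ij}$, again zero for leftover indices. On $\mathcal G$,

$$|q_{ij}/s-Z_{ij}|\le Cs|Z_{ij}-1|.$$

The Cauchy–Schwarz inequality and (A.1) give

$$E\big[1_{\mathcal G}\|a-a^\circ\|^2\big]\le Cs^2\rho^2\log^2n.$$

Since $\tau\ge\log n$ and $s\rho\le1$, it follows that $P(\mathcal G,\ \|a-a^\circ\|>\tau/6)\le Cs\rho$.

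Next fix an index $i$ on a side of size $m$. The variables $\ell_{ij}(R_j)W_{ij}$, $j\sim i$, are independent of each other and of $R_i$. Each has second moment at most $M$, by (C2), (C3) and Cauchy–Schwarz. Each has mean

$$\int\{g_i(r)-c_i\}\,dP_i(r)=u_i.$$

Conditioning on $R_i$, we obtain

$$E(a_i^\circ-u_i)^2\le u_i^2E\{\operatorname{ave}_j\ell_{ji}(R_i)-1\}^2+\frac Cm\le Mu_i^2\operatorname{ave}_j(u_i^2+u_j^2)+\frac Cm.$$

Sum over $i$, use $2u_i^2u_j^2\le u_i^4+u_j^4$, and add at most $M^2$ for each leftover index. The result is $E\|a^\circ-u\|^2\le C(\gamma+G)$. Hence $\|a^\circ-u\|\le\tau/6$, except with probability $C(\gamma+G)/\tau^2$. Adding the three errors proves the lemma. ∎

Let $\lambda^*$ minimize $L$, and put $\omega=\|b'(\hat\theta_{\lambda^*})-\mu\|$, with the norm taken over all $n$ coordinates. By (C1) and (2), $\omega^2\le M^3nL^*$. Define

$$\tau_0^2=\frac{\log n}{\delta}\big\{N^2\tau_{\min}^2(1+\rho)+N(\gamma+G)\big\}.$$

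**Lemma 3.** *If $\tau\ge\tau_0$, then with probability at least $1-C\delta/\log n$,*

$$|\langle\nu_0-\mu,v\rangle|\le4\tau+2\eta\omega\qquad\text{for all }v\in\mathcal V(y,\nu_0).$$

*Proof.* Call a pair $(y',\nu)$ *bad* if

$$|\langle\nu-\mu,v\rangle|>2\tau+\eta\|\nu-\mu\|\qquad\text{for some }v\in\mathcal V(y',\nu).$$

Consider an auxiliary run with the fixed horizon $N-1$, and denote its iterates by $\nu_t^*$. The pair $(y^t,\nu_t^*)$ is generated from $R^t$ by the same mechanism that generates $(y,\nu_0)$ from $R^0$ when $J=N-1-t$. Lemma 1 and averaging over $J$ give

$$P\{(y,\nu_0)\text{ is bad}\}\le\frac1NE\,\#\{t:(y^t,\nu_t^*)\text{ is bad}\}+CNs\rho.\tag{A.2}$$

The set $\mathcal V(y^t,\nu_t^*)$ depends only on $R^t$ and later draws. Also, $\tau\ge\tau_0$ implies $N^2s\rho\le\delta/\log n$. By Lemma 2, $\mu\in\mathcal C_t$ at every step of the auxiliary run, except with probability

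$$C\Big\{N^2s\rho+\frac{N(\gamma+G)}{\tau^2}+\frac Nn\Big\}\le\frac{C\delta}{\log n}.$$

Suppose that $\mu$ belongs to every $\mathcal C_t$. Projection onto a convex set containing $\mu$ gives

$$\|\nu_{t-1}^*-\mu\|^2\le\|\nu_t^*-\mu\|^2-\|\nu_t^*-\nu_{t-1}^*\|^2.$$

Both $\mu$ and $\nu_{t-1}^*$ lie in $\mathcal C_t$, so $|\langle\nu_{t-1}^*-\mu,v\rangle|\le2\tau$ for all $v\in\mathcal V(y^t,\nu_t^*)$. At a bad time $t\ge1$, the update therefore has length greater than $\eta\|\nu_t^*-\mu\|$. It multiplies the squared distance to $\mu$ by at most $1-\eta^2$.

This squared distance never increases, starts below $M^2n$, and exceeds one at every bad time. There are thus at most $2+\eta^{-2}\log(M^2n)$ bad times. By the choice of $N$, the right side of (A.2) is at most $C\delta/\log n$.

Finally, suppose that $(y,\nu_0)$ is not bad, and let $e=\nu_0-\mu$. The line through $\nu_0$ and $b'(\hat\theta_{\lambda^*})$ passes within $\omega$ of $\mu$. Its direction belongs to $\mathcal V(y,\nu_0)$, so

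$$\|e\|\le\omega+2\tau+\eta\|e\|.$$

This also holds if the two points coincide. Since $\eta\le1/2$, we get $\|e\|\le2\omega+4\tau$. Substituting this bound into $2\tau+\eta\|e\|$ proves the lemma. ∎

### Proof of Theorem 1

We may assume $\rho\le M\sqrt n$, $\gamma\le M^4n$ and $G\le n$. Then $\max\mathcal T\ge\tau_0$ for large $n$.

For each half, the hypotheses of Lemma 3 are determined by the other half's responses, and they hold on $\mathcal E$. Take a union bound over both halves and the $O(\log n)$ tolerances $\tau\ge\tau_0$. All the conclusions of Lemma 3 then hold with probability at least $P(\mathcal E)-C\delta$. We work on this event.

For a pair of candidates at distance $\Delta$,

$$n\{\mathrm{GIC}_\tau(\lambda)-\mathrm{GIC}_\tau(\lambda')\}=n\{L(\lambda)-L(\lambda')\}-2\langle\nu^\tau-\mu,\hat\theta_\lambda-\hat\theta_{\lambda'}\rangle.\tag{A.3}$$

If $\tau\ge\tau_0$, the last term has absolute value at most $(12\tau+6\eta\omega)\Delta$.

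Let $\Delta_0=\max(\delta\omega,2\tau_0/\eta)$. When $\Delta\ge\Delta_0$, the tolerance in Definition 2 lies in $[\tau_0,\eta\Delta]$. The last term of (A.3) is then at most $18\eta\Delta^2/\delta=\delta\Delta^2$ in absolute value.

Consequently, no candidate at distance $\Delta_0$ or more beats $\lambda^*$. The score of $\lambda^*$ is below $\Delta_0$, and hence so is that of $\hat\lambda$. Now let $\Delta=\|\hat\theta_{\hat\lambda}-\hat\theta_{\lambda^*}\|$.

*Case 1: $\Delta\ge\Delta_0$.* Then $\lambda^*$ does not beat $\hat\lambda$. By (A.3) and (2),

$$n\{L(\hat\lambda)-L^*\}\le2\delta\Delta^2\le8M\delta\,nL(\hat\lambda).$$

This implies (3) when $\delta\le1/(16M)$.

*Case 2: $\Delta<\Delta_0$.* A Taylor expansion about $\hat\theta_{\lambda^*}$ gives

$$n\{L(\hat\lambda)-L^*\}\le2\omega\Delta_0+M\Delta_0^2\le C\delta\omega^2+C\delta^{-5}\tau_0^2.$$

We have $\omega^2\le M^3nL^*$ and

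$$\tau_0^2\le C\delta^{-11}(\log n)^8\{(1+\rho)\log(nK)+\gamma+G\}.$$

Thus (3) holds in this case too. ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

### Proof of Theorem 2

Choose $\varepsilon_n\to0$ such that $\|u\|_\infty\le\varepsilon_n/\log n$ with probability tending to one. This remains possible after the rounding in (M3). We show that, on this event and for $i\sim j$,

$$|\log\ell_{ij}(R_j)|\le(|u_i|+|u_j|)B_j,\qquad Ee^{B_j/C}\le C.\tag{B.1}$$

Under (M1), $\ell_{ij}(R_j)=f(\epsilon_j+u_j-u_i)/f(\epsilon_j)$. Take $B_j=h(\epsilon_j)$ and $w(r)=|r|$.

Under (M2), write $c_i=b'(\tilde\theta_i)$. The density of $R_i$ on $(0,1)$ is

$$\exp\big[\{(\theta_{0i}-\tilde\theta_i)g_i(r)-b(\theta_{0i})+b(\tilde\theta_i)\}/\phi\big].$$

The family is stochastically ordered, so each $g_i$ lies between the quantile functions $g_-$ and $g_+$ at the endpoints of $\Theta$. Take $w=|g_-|+|g_+|+C$. The logarithm of the displayed density is at most $C|u_i|w(r)$ in absolute value. The function $w$ has an exponential moment under the uniform law. It therefore has a uniformly bounded exponential moment under each $P_j$ once $\|u\|_\infty$ is small. Thus (B.1) holds with $B_j=Cw(R_j)$.

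Under (M3), $\mu_i-\mu_j=u_i-u_j$ within a stratum. Take $B_j=h(y_j)$ and $w(r)=|r|+C$.

Now (B.1), together with $|e^x-1|\le|x|e^{|x|}$, gives both moment bounds in (C3). It also gives

$$P\{\ell_{ij}(R_j)>e\}\le C\exp\{-\log n/(2C\varepsilon_n)\}\le n^{-3}.$$

The fourth moment bound in (C2) is immediate in each model. The bound on side averages follows from Chebyshev's inequality under (M1) and (M2), where each side has order $n$ indices. Under (M3) it follows because $\max_jw(R_j)\le C\log n$ with probability at least $1-C/n$.

Under (M1) and (M2), $G=1$. Under (M3), $G=O(n^{1/4})$, and rounding gives $\|u\|^2=O_P(D_n+\sqrt n)$ and $\|u\|_4^4=O_P(\gamma_n+1)$. Apply Theorem 1 with $\rho^2$ and $\gamma$ equal to large constant multiples of the respective rates. Since $\delta\to0$ and $\delta^{-16}=o(\log n)$,

$$nL(\hat\lambda)\le\{1+o(1)\}nL^*+o_P(r_n).$$

The theorem follows. ∎

### Proof of Corollary 1

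We first bound the length of the path. Define

$$\Phi(y,\lambda)=\sup_\beta\Big[\langle y,\mathbf X\beta\rangle-\tfrac12\|\mathbf X\beta\|^2+n\sum_{j=1}^d\{C_0\lambda^2-p_\lambda(|\beta_j|)\}\Big].$$

This function is jointly convex, and $\hat\theta_\lambda(y)$ is a subgradient of $\Phi(\cdot,\lambda)$ at $y$. Comparison with $\beta=0$ gives $\|\nabla_y\Phi\|\le2\|y\|$ wherever the gradient exists. Also, $0\le\Phi\le\|y\|^2/2+C_0nd\lambda^2$. Convexity then gives $|\partial_\lambda\Phi|\le Cn(\|y\|^2+n^3d)$ for $\lambda\in[1/(2n),2n]$.

Let $\Phi_\varepsilon$ be a smooth mollification of $\Phi$ with a kernel of radius $\varepsilon<1/(2n)$. Its Hessian is positive semidefinite, so

$$\|\partial_\lambda\nabla_y\Phi_\varepsilon\|\le\partial_\lambda^2\Phi_\varepsilon+\sum_i\partial_{y_i}^2\Phi_\varepsilon.$$

The integral of the first term over $[1/n,n]$ is controlled by the bound on $\partial_\lambda\Phi$. For the second, $|f'|\le hf$ almost everywhere, and integration by parts gives

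$$E\,\partial_{y_i}^2\Phi_\varepsilon\le E\{h(\epsilon_i)(2\|y\|+2)\}.$$

Consequently, for a constant $C_1$ that does not depend on $\varepsilon$,

$$E\int_{1/n}^n\|\partial_\lambda\nabla_y\Phi_\varepsilon\|\,d\lambda\le(nd)^{C_1}.$$

Almost surely, $\Phi(\cdot,\lambda)$ is differentiable at $y$ for every $\lambda\in\Lambda$. At such points $\nabla_y\Phi_\varepsilon\to\hat\theta_\lambda(y)$, because gradients of convergent convex functions converge where the limit is differentiable. Apply Fatou's lemma to finite subsets of $\Lambda$, and then monotone convergence. The total variation of $\lambda\mapsto\hat\theta_\lambda$ on $\Lambda$ has expectation at most $(nd)^{C_1}$.

Now enumerate $\Lambda$. Retain a value if its fit is at distance at least one from every fit already retained. The number retained is at most one plus the total variation. With probability tending to one, it is at most $K=\lceil(nd)^{C_1+1}\rceil$.

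Use the first $K$ retained fits as candidates, with repetitions if there are fewer. With probability tending to one, the best of them satisfies $(nL)^{1/2}\le(nL^*)^{1/2}+1$. Since $nL^*\to\infty$ and $\log K=O\{\log(nd)\}$, Theorem 2 completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Part (A).* We use standard random coding and converse arguments (see Polyanskiy, Poor, and Verdú 2010). Draw $m=\lceil e^{\rho^2/2+2\rho}\rceil$ independent uniform codewords from $\{\pm\rho/\sqrt n\}^n$, and choose $\mu$ uniformly among them. The candidates are the $K$ codewords $v$ with the largest values of $\langle y,v\rangle$.

By Hoeffding's inequality, all pairwise distances between codewords are at least $\rho$, except with probability $m^2e^{-n/8}\to0$.

The variable $\langle y,\mu\rangle$ is $N(\rho^2,\rho^2)$, so it exceeds $\rho^2-\rho$ with probability greater than $0.84$. Also, $\|y\|^2/n\le1+1/\rho$ with probability tending to one. Given such a $y$, Hoeffding's inequality shows that any other codeword reaches $\rho^2-\rho$ with probability at most $e^{-\rho^2/2+3\rho/2}$. The expected number that do so is at most $2e^{7\rho/2}=o(K)$. We can therefore fix a codebook with minimum distance at least $\rho$ for which $\mu$ is a candidate with probability at least $0.8$.

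The likelihood ratio of $N(v,I)$ to $N(0,I)$ is $\exp(\langle y,v\rangle-\rho^2/2)$. By a change of measure, any selector returns $\mu$ with probability at most

$$P\{\langle y,\mu\rangle>\rho^2+\rho\}+e^{\rho^2/2+\rho}/m\le0.16+e^{-\rho}.$$

So with average probability greater than $1/2$, $\mu$ is a candidate but is not selected. Some fixed $\mu$ attains this probability.

*Part (B).* The first candidate fits the mean $1/2$ everywhere. The second fits $3/8+y_i/4$ for $i\le m$, and $1/2$ elsewhere. Consider two scenarios.

In the first, every $\mu_i$ equals $1/2$. The first candidate has zero loss, and the second has $nL$ of order $m$.

In the second, $\mu_1,\dots,\mu_m$ are independent and uniform on $\{1/4,3/4\}$. The second candidate is then the posterior mean, which uniquely minimizes the posterior expected Kullback–Leibler loss. Hence $n\{L(1)-L(2)\}$ is a sum of $m$ bounded iid variables with positive mean, while $nL(2)\le Cm$. For a small $c_0$, we get $nL(1)\ge(1+c_0)nL(2)+c_0m$ with probability tending to one.

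In both scenarios the responses are independent fair coins. Any selector therefore makes the wrong choice with probability at least $1/2$ in one of them. Averaging over $\mu$ gives the claim.

*Part (C).* Let $y_i=e_i+n^{-1/4}e_i'$, where the $e_i$ and $e_i'$ are independent random signs. The candidates are $0$ and $y-\operatorname{sgn}(y)$.

The data can arise from $\mu=0$ with errors $e_i+n^{-1/4}e_i'$. They can also arise from the random mean $\mu=n^{-1/4}e'$ with errors $e_i$. The first candidate is exact in the first scenario, and the second is exact in the second. In each scenario the other candidate has $nL=\sqrt n$. The law of $y$ is the same in both, so any selector errs with probability at least $1/2$ in one of them. Averaging over $\mu$ completes the proof. ∎
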